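# Dynamic Mediation Analysis with Subject-Specific Dynamics: log log n Time Points Are Necessary and Sufficient for Near-Parametric Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic mediation analysis asks how much of the long-run effect of a sequentially randomized treatment passes through each of several mediators. We study this question when every subject follows a different linear Markov mediation process and the mediators are confounded. The coefficients have an arbitrary distribution on a compact set where a rank condition holds. The errors may depend in any way on each other and on the coefficients. We determine how many time points $T$ a trial with $n$ subjects and a binary treatment needs. With bounded errors, the average individual mediation effect is not point identified for any $T$, but its identified set shrinks doubly exponentially in $T$. For every $\epsilon\in(0,1/2)$, the number of time points needed for the rate $n^{-1/2+\epsilon}$ is of exact order $\log\log n$. With Gaussian tails the exact order is $\log n$, and an explicit estimator then matches an oracle who knows every subject's coefficients. The lower bounds hold in every model that permits as many arrows as the rank condition allows.

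## 1. Introduction

Mediation analysis divides the effect of a treatment among the variables that transmit it. In mobile health, the treatment is randomized repeatedly, and the mediators and the outcome influence one another over time. Luo et al. (2025) describe such data by a linear Markov mediation process. They define the *individual mediation effect* of a mediator as the part of the treatment effect that disappears when this mediator is held fixed at all times. Their estimator assumes that the pooled subjects share their coefficients, and that nothing unmeasured confounds the mediators and the outcome. Randomizing the treatment secures neither assumption. If a prompt improves sleep in some people, and sleep improves mood in others, a pooled analysis can find mediation that nobody experiences.

Two lines of work bear on this problem. The first concerns longitudinal mediation. Multilevel methods allow subject-specific coefficients, usually with a parametric distribution (Kenny, Korchmaros and Bolger, 2003; Asparouhov, Hamaker and Muthén, 2018). Recent semiparametric methods remove linearity, but require the mediators to be unconfounded given the observed history (Ge et al., 2023; Qian, 2025; Ou, He and Nabi, 2026).

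The second line concerns heterogeneous panels. Pooled estimators of long-run effects are inconsistent (Pesaran and Smith, 1995), and inference from averaged subject-level estimates requires $T\gg\sqrt n$ (Hsiao, Pesaran and Tahmiscioglu, 1999). Bias corrections of fixed order lower such requirements to smaller powers of $n$ (Dhaene and Jochmans, 2015; Bonhomme, Jochmans and Weidner, 2024). For fixed $T$, sequential exogeneity does not identify even the mean autoregressive coefficient (Chamberlain, 2022). Lee (2025) derives bounds, and Tang and Yu (2026) estimate the coefficient distribution under other conditions. In several nonlinear panel models, bounds on average effects shrink exponentially in $T$ (Chernozhukov et al., 2013; Davezies, D'Haultfœuille and Laage, 2021). These are the fastest rates we know of, and they suggest that about $\log n$ time points are needed.

We ask how long a randomized trial must last when both assumptions are dropped. The question arises because such trials are wide and short. The study analyzed by Luo et al. has $n=1196$ and $T=26$. The difficulty is that the long-run effect is a rational function of a subject's coefficients. It cannot be estimated accurately for any one subject, and the bias does not average out.

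There are three results.

1. With bounded errors, the largest width of the identified set lies between $\exp(-C2^T)$ and $C\exp(-e^{cT})$ (Theorem 1).
2. This precision is statistically usable. The rate $n^{-1/2+\epsilon}$ requires, and is attained with, order $\log\log n$ time points (Theorem 2).
3. With Gaussian tails, no polynomial rate is possible when $T=o(\log n)$. When $T\ge C\log n$, root-$n$ inference is possible with the oracle variance (Theorem 3).

The upper bounds apply to the mean of any analytic function of the coefficients, so they also cover long-run total effects in heterogeneous vector autoregressions.

The proofs of the first two results read a block of binary treatments as the digits of one nearly continuous dose. Complex weights then remove the unknown errors at a small cost in variance, and a perturbation argument removes the carryover. Several ingredients are classical: random coefficient regression (Beran and Hall, 1992), digit expansions (Rényi, 1957), imaginary Gaussian noise (Stefanski, 1989), and measures with equal projections (Lorentz, 1949). The passage from a stability inequality to an estimator follows Donoho and Liu (1991). Moitra and Saks (2013) and Polyanskiy and Wu (2019) combine such duality with complex analysis in other mixture problems.

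Section 2 gives the model, Section 3 the results, and Section 4 their limitations. All proofs are in the Appendix.

## 2. Model and Definition

### 2.1. A heterogeneous Markov mediation process

At time $t$, a subject receives a treatment $A_t\in\{0,1\}$, and we record $d$ mediators and an outcome. Put $p=d+1$ and $X_t=(M_{t1},\dots,M_{td},R_t)^\top$. The structural equations are

$$X_t=BX_t+\Gamma X_{t-1}+\delta A_t+U_t,\qquad t=1,\dots,T.\tag{1}$$

Row $k$ of $B$ is supported on a known set $\mathrm{Pa}_0(k)$, and these sets form a directed acyclic graph (DAG). Row $k$ of $\Gamma$ is supported on a known set $\mathrm{Pa}_1(k)$. Intercepts are absorbed in $U_t$. The time-invariant equations of Luo et al. have this form.

Here the coefficients $\theta=(B,\Gamma,\delta)$ belong to the subject. Call $\omega=(\theta,X_0,U_1,\dots,U_T)$ the subject's *type*. The types of the $n$ subjects are independent draws from an unknown law $Q$. No independence is assumed within a type. The errors may therefore contain trends, serial dependence, and additive unmeasured confounders that the interventions do not affect.

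**Assumption 1 (Randomization).** The treatments are independent Bernoulli$(1/2)$ variables, independent of $\omega$.

Define

$$\Phi=(I-B)^{-1}\Gamma,\qquad b=(I-B)^{-1}\delta,\qquad h_k=\Phi^kb,\qquad G(z)=\sum_{k\ge0}h_kz^k.$$

Under a treatment sequence $a\in\{0,1\}^T$, the subject has the potential trajectory $X(a)=(X_t(a))_{0\le t\le T}$, where

$$X_t(a)=X_t(0)+\sum_{s=1}^th_{t-s}a_s.\tag{2}$$

We observe $A=(A_1,\dots,A_T)$ and $X=X(A)$.

### 2.2. Individual mediation effect

Fix a mediator $j\le d$. A subscript $-j$ deletes row and column $j$.

**Assumption 2 (Stability).** The coefficients lie in a known compact set $\Theta$. On $\Theta$, both $\Phi$ and $(I-B_{-j})^{-1}\Gamma_{-j}$ have spectral radius less than one.

The second matrix governs the process when mediator $j$ is held fixed. Let $J=(I-B-\Gamma)^{-1}$, and note that $J_{jj}\ne0$ by Cramer's rule. Sustained treatment shifts $X_t$ in the long run by $J\delta$. When mediator $j$ is held fixed, the shift $x$ satisfies $x_j=0$ and $(I-B-\Gamma)x=\delta+ce_j$ for some scalar $c$. The two shifts of the outcome thus differ by

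$$\eta_j(\theta)=(J\delta)_j\,\frac{J_{pj}}{J_{jj}}.\tag{3}$$

This is the infinite-horizon effect of Luo et al., evaluated for one subject.

**Definition 1 (Average individual mediation effect).** The target is $\bar\eta_j(Q)=\mathbb E_Q\,\eta_j(\theta)$.

**Assumption 3 (Rank).** For each $\theta\in\Theta$ and $k\le p$, the following functions of $z$ are linearly independent:

$$1,\qquad G_l(z)\quad(l\in\mathrm{Pa}_0(k)),\qquad zG_l(z)\quad(l\in\mathrm{Pa}_1(k)).$$

This is the rank condition for using past treatments as instruments; compare Thams et al. (2024). Its role comes from the identity

$$G(z)=BG(z)+z\Gamma G(z)+\delta.\tag{4}$$

If the condition fails, a row of coefficients can be changed without changing $G$. With unrestricted errors, even an infinite trajectory cannot detect that change.

The listed functions lie in a space of dimension $p+1$, so each variable can have at most $p$ parents. We call the model *saturated* if $|\mathrm{Pa}_0(k)|+|\mathrm{Pa}_1(k)|=p$ for all $k$, and $\Theta$ has nonempty interior in the space of the $p^2+p$ free coefficients.

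For example, take any DAG and let $\mathrm{Pa}_1(k)$ be the complement of $\mathrm{Pa}_0(k)$. One variable may then act on another either immediately or with a lag. The rank condition holds when $B=0$, $\Gamma$ is diagonal with distinct nonzero entries, and $\delta=(1,\dots,1)^\top$. It therefore holds for almost every $\theta$.

### 2.3. Identified set and minimax risk

Fix $\sigma>0$. Let $\mathcal W_T$ be the compact set of types with $\theta\in\Theta$ and $|X_0|,|U_1|,\dots,|U_T|\le\sigma$. Let $\mathcal Q_T$ consist of all laws on $\mathcal W_T$. The larger class $\mathcal Q_T^*$ consists of all laws with $\theta\in\Theta$ and

$$\mathbb E\,e^{\Lambda}\le e^{T+1},\qquad \Lambda=\sigma^{-2}\Big(|X_0|^2+\sum_{t=1}^T|U_t|^2\Big).\tag{5}$$

For suitable $\sigma$, it includes independent Gaussian errors with bounded means and variances.

**Definition 2 (Width and risk).** Let $w_T$ be the supremum of $|\bar\eta_j(Q)-\bar\eta_j(Q')|$ over $Q,Q'\in\mathcal Q_T$ that give the same law of $(A,X)$. Let

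$$\mathcal R_{n,T}=\inf_{\hat\eta}\sup_{Q\in\mathcal Q_T}\big[\mathbb E\{\hat\eta-\bar\eta_j(Q)\}^2\big]^{1/2},$$

and define $\mathcal R^*_{n,T}$ in the same way with $\mathcal Q_T^*$.

Assumptions 1–3 hold throughout. Positive constants $c,C$ may change between lines and never depend on $n$, $T$ or $Q$. We write $g=\eta_j$. The upper bounds use only that $g$ is real analytic near $\Theta$.

## 3. Evaluation of the Average Individual Mediation Effect

### 3.1. An illustrative example

Consider one variable without dynamics, $X_t=bA_t+U_t$. Each $(4A_t-2)X_t$ is unbiased for $b$. Products over distinct times identify the first $T$ moments of $b$, which determine the mean of an analytic function up to $e^{-cT}$.

The data contain much more. Put

$$Y=\sum_t2^{-t}X_t,\qquad D=\sum_t2^{-t}A_t,\qquad V=\sum_t2^{-t}U_t.$$

Then $Y=bD+V$, where the dose $D$ takes $2^T$ values and is independent of $(b,V)$. The regression $\mathbb E(Y^k\mid D)$ is a polynomial in $D$ whose coefficient of $D^k$ is $\mathbb E b^k$. Hence $2^T-1$ moments are identified, and the error falls to $\exp(-c2^T)$.

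Two obstacles separate this observation from our results. First, with carryover, the relation between response and dose holds only up to an error $e^{-cT}$, far above the accuracy we want. Second, the moment estimators have variances of order $C^k$, which would lose a fixed power of $n$. Lemmas 3 and 4 in the Appendix overcome these two obstacles.

### 3.2. Intermediate quantities

Let $q=p(p+1)$, and fix distinct $\beta_0,\dots,\beta_p\in[1/2,3/4]$. We summarize a subject by one of the vectors

$$\text{(a)}\ \ \vartheta=\big(G(\beta_0),\dots,G(\beta_p)\big),\qquad\qquad\text{(b)}\ \ \vartheta=(h_0,\dots,h_p).$$

In either case, let $K\subset\mathbb R^q$ be the compact range of $\vartheta$ over $\Theta$.

**Lemma 1.** The coefficients $\theta$ are rational functions of $\vartheta$. There are $\varrho>0$ and $\lambda\in[3/4,1)$ such that $\theta$ and $g$, as functions of $\vartheta$, have bounded holomorphic extensions to

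$$\Omega=\{z\in\mathbb C^q:\operatorname{dist}(z,K)<6\varrho\}.$$

Moreover, $\|\Phi^k\|+|h_k|\le C\lambda^k$ on $\Omega$ for all $k$.

### 3.3. Identification

Let $\|\nu\|$ be the total variation norm of a finite signed measure $\nu$ on $\mathcal W_T$. Let $\nu^a$ be its image under $\omega\mapsto X(a)$, and put $\|\nu\|_{\rm obs}=\max_a\|\nu^a\|$. The following inequality is the main step.

**Proposition 1 (Stability inequality).** For every $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ such that, for all $T$, all $\nu$ and all $0\le m\le e^{c_\epsilon T}$,

$$\Big|\int g\,d\nu\Big|\le C_\epsilon\big(e^{\epsilon m}\|\nu\|_{\rm obs}+e^{-m}\|\nu\|\big).$$

**Theorem 1 (Width of the identified set).** For all $T\ge1$, we have $w_T\le C\exp(-e^{cT})$. If the model is saturated, then also $w_T\ge\exp(-C2^T)$.

### 3.4. Estimation and inference with bounded errors

Keep the first $T'\le T$ time points. For a family of continuous functions $\psi=(\psi_a)$ indexed by $a\in\{0,1\}^{T'}$, define

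$$\mathrm{bias}(\psi)=\sup_{\omega\in\mathcal W_{T'}}\Big|\sum_a\psi_a(X(a))-g(\theta)\Big|,\qquad \mathrm{sd}(\psi)=\sqrt{\frac{2^{T'}}{n}}\,\sum_a\sup_{\omega\in\mathcal W_{T'}}|\psi_a(X(a))|.$$

Choose $T'$ and $\psi$ to minimize $\mathrm{bias}(\psi)+\mathrm{sd}(\psi)$ within a factor of two. For each $T'$, this is a convex problem that does not involve the data. With $(A^{(i)},X^{(i)})$ the retained data of subject $i$, set

$$\hat\eta=\frac{2^{T'}}n\sum_{i=1}^n\psi_{A^{(i)}}(X^{(i)}).$$

By Assumption 1, the absolute bias and standard deviation of $\hat\eta$ are at most $\mathrm{bias}(\psi)$ and $\mathrm{sd}(\psi)$. By Chebyshev's inequality, the interval $\hat\eta\pm\{\mathrm{bias}(\psi)+\alpha^{-1/2}\mathrm{sd}(\psi)\}$ has coverage at least $1-\alpha$ for every $n$ and every $Q\in\mathcal Q_T$.

**Theorem 2 (Necessary and sufficient trial length).** Let $\epsilon\in(0,1/2)$, $n\ge3$ and $T\ge1$.

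(i) The estimator $\hat\eta$ satisfies

$$\mathcal R_{n,T}\le\mathrm{bias}(\psi)+\mathrm{sd}(\psi)\le C_\epsilon\big\{n^{-1/2+\epsilon}+\exp(-e^{c_\epsilon T})\big\}.$$

(ii) If the model is saturated, then $\mathcal R_{n,T}\ge c\{n^{-1/2}+\exp(-C2^T)\}$. Consequently, for large $n$,

$$\log_2\log n-C_\epsilon\ \le\ \min\{T:\mathcal R_{n,T}\le n^{-1/2+\epsilon}\}\ \le\ C_\epsilon\log\log n.$$

In particular, the risk and the length of the interval are at most $n^{-1/2+o(1)}$ whenever $T/\log\log n\to\infty$. This holds at every fixed noise level $\sigma$.

### 3.5. Asymptotic theory with Gaussian tails

Longer trials admit an explicit estimator. It adapts the higher-order expansions of Zhou, Li and Zhang (2021) and Koltchinskii and Li (2023) to martingale differences created by the randomization.

Use coordinates (b), and suppose $N=\lfloor T/(2p+2)\rfloor\ge1$. For one subject, put

$$Z_l=(4A_{t_l}-2)(X_{t_l},\dots,X_{t_l+p}),\qquad t_l=(l-1)(p+1)+1,\qquad l\le2N.$$

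Let $\tilde\vartheta$ be a measurably chosen point of $K$ nearest to $N^{-1}\sum_{l\le N}Z_l$. For a small constant $\kappa>0$, define

$$\hat g=\sum_{k=0}^{\lfloor\kappa N\rfloor}\frac1{k!}\binom Nk^{-1}\sum_{N<l_1<\dots<l_k\le2N}g^{(k)}(\tilde\vartheta)\big[Z_{l_1}-\tilde\vartheta,\dots,Z_{l_k}-\tilde\vartheta\big].\tag{6}$$

Let $\tilde\eta$ and $\hat v$ be the sample mean and variance of $\hat g$ over the subjects.

**Theorem 3 (Oracle inference).**

(i) If $\kappa$ is small enough, then uniformly over $Q\in\mathcal Q_T^*$,

$$\mathbb E\Big\{\tilde\eta-\frac1n\sum_{i=1}^n\eta_j(\theta_i)\Big\}^2\le C\Big(\frac1{nT}+e^{-cT}\Big).$$

If $n\to\infty$, $T\ge C\log n$, and $\operatorname{Var}\eta_j(\theta)$ is bounded away from zero, then $\sqrt{n/\hat v}\,(\tilde\eta-\bar\eta_j)\to\mathcal N(0,1)$ in distribution.

(ii) Suppose the model is saturated. For every $\epsilon>0$ there is $c_\epsilon>0$ such that $\mathcal R^*_{n,T}\ge n^{-\epsilon}$ for all large $n$ and all $T\le c_\epsilon\log n$.

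Part (ii) shows that boundedness in Theorem 2 cannot be replaced by Gaussian tails.

## 4. Conclusion and Discussion

Under the rank condition, heterogeneous dynamics and unmeasured confounding can be handled together in trials whose length grows very slowly with $n$. The same upper bounds apply to direct effects, to effects at any fixed horizon, and to higher moments of $\eta_j(\theta)$.

The results determine orders of growth. The constants in our proof grow rapidly as $\epsilon$ decreases, so we do not claim that 26 weeks suffice in a given study. The convex problem in Section 3.4 is infinite-dimensional, and we have not studied either estimator numerically.

The assumptions also have a price. The dynamics are linear, the permitted arrows are known, and the rank condition holds uniformly over subjects. That condition excludes the specification of Luo et al. in which a variable has contemporaneous parents together with all lagged parents. With unrestricted errors, the coefficients of that specification are not identified at any $T$.

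Two gaps remain. The exponents $e^{cT}$ and $2^T$ in Theorem 1 differ. For bounded errors, the trial length needed for the exact rate $n^{-1/2}$ is only shown to lie between the orders $\log\log n$ and $\log n$.

## Appendix

### A.1. Proof of Lemma 1

Multiply a linear combination of the functions in Assumption 3 by $\det(I-z\Phi)$. The result is a polynomial of degree at most $p$. It is zero if it vanishes at $\beta_0,\dots,\beta_p$, or if its first $p+1$ Taylor coefficients at zero vanish.

Each row of (4) therefore gives a linear system of full column rank for the corresponding row of $\theta$, with entries affine in $\vartheta$. The normal equations express $\theta$ as a rational function whose denominators do not vanish on $K$.

By compactness, for small $\varrho$ this function and its composition with $g$ are holomorphic near the closure of $\Omega$. Shrinking $\varrho$ keeps the spectral radius of $\Phi$ below some $\lambda\in[3/4,1)$ on that closure. Cauchy's formula for $\Phi^k$ on the circle of radius $\lambda$ gives the last claim. ∎

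### A.2. Three auxiliary lemmas

The constants in Lemmas 2 and 3 depend only on $K$ and $\varrho$.

**Lemma 2 (Local Fourier expansion).** There are $\gamma\in(0,1)$ and $C_0\ge1$ with the following property. Let $M\ge1$, let $s\in\mathbb R^q$ with $|s|\le\gamma$, and let $f$ be holomorphic on $\Omega$ with $|f|\le1$. Then some $w$ with $\|w\|_{L^1(\mathbb R^q)}\le C_0$ satisfies

$$\sup_{x\in K}\Big|f(x)-\int w(k)\,e^{-|k|^2/(2M)-k\cdot s}\,e^{\mathrm ik\cdot x}\,dk\Big|\le C_0e^{-\gamma M}.$$

*Proof.* Take $\gamma\le\varrho$. Then $f_s(z)=f(z-\mathrm is)$ is holomorphic within distance $5\varrho$ of $K$. Write $K_u$ for the closed real $u$-neighborhood of $K$. Fix a smooth $\chi:\mathbb R^q\to[0,1]$ that equals one on $K_{2\varrho}$ and is supported in $K_{3\varrho}$. With $Z,Z'$ independent $\mathcal N(0,I/M)$ vectors, set

$$\phi(x)=\chi(x)\,\mathbb E\big[f_s(x+\mathrm iZ)\,1\{|Z|\le\varrho\}\big].$$

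Cauchy's estimates bound each derivative of $\phi$ uniformly in $M$, $s$ and $f$. Hence $\phi(x)=\int w(k)e^{\mathrm ik\cdot x}dk$ with $\|w\|_{L^1}\le C$. The entire function

$$F(z)=\int w(k)e^{-|k|^2/(2M)}e^{\mathrm ik\cdot z}dk$$

is the convolution of $\phi$ with the density of $Z'$. Since $|\phi|\le1$, we have $|F(z)|\le e^{M|\operatorname{Im}z|^2/2}$.

Let $x\in K_\varrho$ and $W=Z'+\mathrm iZ$. In the formula $F(x)=\mathbb E\phi(x+Z')$, both cutoffs equal one when $|W|\le\varrho$. The law of $W$ is invariant under multiplication by unit complex numbers, so the mean value property gives

$$\mathbb E\big[f_s(x+W)1\{|W|\le\varrho\}\big]=f_s(x)\,\mathbb P(|W|\le\varrho).$$

Therefore $|F(x)-f_s(x)|\le2\mathbb P(|W|>\varrho)\le Ce^{-M\varrho^2/4}$.

Now fix $x\in K$, and write $s=|s|u$ with $u$ a real unit vector. Consider $\tau\mapsto(F-f_s)(x+\tau u)$ on the upper half-disc of radius $\varrho$. Its modulus is at most $Ce^{-M\varrho^2/4}$ on the diameter and $Ce^{M\varrho^2/2}$ on the arc. For small $\gamma$, the arc has harmonic measure at most $1/6$ from $\mathrm i|s|$. The two-constants theorem gives

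$$|F(x+\mathrm is)-f(x)|\le Ce^{-M\varrho^2/8}.$$

Taking also $\gamma\le\varrho^2/8$ completes the proof. ∎

The next lemma says that small holomorphic perturbations of the Fourier basis cost only a constant factor. The perturbation may depend arbitrarily on the frequency.

**Lemma 3 (Perturbed exponentials).** There are $c_1\in(0,1)$ and $C$ with the following property. Let $M\ge1$, and let $\mu$ be a complex measure on $K$. Suppose that for each $s\in[-1,1]^q$ there is a holomorphic $r_s$ on $\Omega$ with

$$|r_s|\le c_1,\qquad\Big|\int e^{\mathrm iMs\cdot x}\{1+r_s(x)\}\,d\mu(x)\Big|\le\Delta.$$

Then $|\int f\,d\mu|\le C(\Delta+e^{-c_1M}\|\mu\|)$ for every holomorphic $f$ on $\Omega$ with $|f|\le1$.

*Proof.* Take $c_1=\min\{1/(2C_0),\gamma^2/2\}$, and put

$$\hat\mu(k)=\int e^{\mathrm ik\cdot x}d\mu,\qquad S=\sup_{k\in\mathbb R^q}|\hat\mu(k)|e^{-|k|^2/(2M)}<\infty.$$

Then $|\hat\mu(k+Ms)|\le S\exp\{|k|^2/(2M)+k\cdot s+M|s|^2/2\}$. For $|s|\le\gamma$ and $|f|\le1$, Lemma 2 thus gives

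$$\Big|\int e^{\mathrm iMs\cdot x}f\,d\mu\Big|\le C_0\big(Se^{M|s|^2/2}+e^{-\gamma M}\|\mu\|\big).\tag{7}$$

Apply (7) to $f=r_s/c_1$. Together with the hypothesis, this yields

$$|\hat\mu(Ms)|\,e^{-M|s|^2/2}\le\Delta+S/2+e^{-c_1M}\|\mu\|\qquad(|s|\le\gamma).$$

The same bound holds for $|s|>\gamma$, because $|\hat\mu|\le\|\mu\|$. Taking the supremum gives $S\le2\Delta+2e^{-c_1M}\|\mu\|$. Finally, apply (7) with $s=0$. ∎

The last lemma rests on the classical fact that harmonic conjugation is unbounded on $L^1$.

**Lemma 4 (Almost real weights).** For each $\alpha>0$ there are finitely many functions $\xi_1,\dots,\xi_L$, holomorphic near the closed unit disc and vanishing at zero, such that for every $|\zeta|=1$:

(a) $\sum_l|\operatorname{Im}\xi_l(\zeta)|\le3\alpha$;

(b) each $s\in[-1,1]$ equals $\sum_l\xi_l(\zeta)y_l$ for some $y\in[-1,1]^L$.

*Proof.* For $u\in(0,1)$, consider $2\mathrm iu\zeta/(1-u\zeta)$ on the unit circle. Its imaginary part is the Poisson kernel minus one, and so has mean absolute value at most two. Its mean modulus tends to infinity as $u\to1$. Some positive multiple $\varphi$ of such a function therefore has mean $|\operatorname{Re}\varphi|$ equal to $2$ and mean $|\operatorname{Im}\varphi|$ at most $\alpha/2$.

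Put $\xi_l(\zeta)=\varphi(\zeta e^{2\pi\mathrm il/L_0})/L_0$ for $l\le L_0$. Riemann sums converge uniformly in $\zeta$. For large $L_0$, we thus have $\sum_l|\operatorname{Re}\xi_l|\ge1$ and $\sum_l|\operatorname{Im}\xi_l|\le\alpha$ on the circle. Given $s$, we can then choose $y_l\in[-1,1]$ so that $\sum_l\xi_ly_l=s+\mathrm iv$ with $v$ real and $|v|\le\alpha$.

Append the two functions $\alpha\zeta$ and $\mathrm i\alpha\zeta$. Their combinations with coefficients in $[-1,1]$ cover the disc of radius $\alpha$, so they can cancel $\mathrm iv$. ∎

### A.3. Proof of Proposition 1

Use coordinates (a). Fix $\alpha>0$, to be chosen at the end, and take the weights of Lemma 4.

*Step 1: doses.* Put $r=\lfloor T/(2qL)\rfloor$. Form $qL$ consecutive blocks of $2r$ time points, indexed by $\iota\le q$ and $l\le L$. Suppose that $\vartheta_\iota=G_k(\beta)$ and that block $(\iota,l)$ starts at time $t$. Define its response by

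$$Y_{\iota l}(a)=\sum_{u=0}^{2r-1}\beta^uX_{t+u,k}(a).$$

By Lemma 1 and boundedness of the errors, these real numbers are bounded on $\mathcal W_T$ by a constant independent of $\alpha$, $T$ and $a$.

Since $\beta\ge1/2$, the interval $[0,1/(1-\beta)]$ contains $[0,2]$ and is covered by its images under $x\mapsto\beta x$ and $x\mapsto1+\beta x$. For any $y\in[-1,1]^{q\times L}$, we can therefore write

$$1+y_{\iota l}=\sum_{u\ge0}d_u\beta^u,\qquad d_u\in\{0,1\}.$$

Let $a^y$ assign $d_0,\dots,d_{r-1}$ to the first half of block $(\iota,l)$, for every block, and zero to all other times. By (2),

$$Y_{\iota l}(a^y)=V_{\iota l}+y_{\iota l}\vartheta_\iota+E_{\iota l}^y,\qquad V_{\iota l}=Y_{\iota l}(0)+\vartheta_\iota,\tag{8}$$

where

$$E^y_{\iota l}=-\vartheta_\iota\sum_{u\ge r}d_u\beta^u-\sum_{u<r}d_u\beta^u\sum_{v\ge2r-u}\beta^vh_{v,k}+\sum_{u<2r}\beta^u\sum_{t'<t-r}a^y_{t'}h_{t+u-t',k}.$$

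The three terms come from rounding, truncation of the response, and carryover from earlier blocks. They depend on the type only through $\vartheta$. By Lemma 1, $E^y_{\iota l}$ extends holomorphically to $\Omega$, where $|E^y_{\iota l}|\le C\lambda^r$.

*Step 2: frequencies.* Fix $|\zeta|=1$ and $s\in[-1,1]^q$. By Lemma 4(b), choose $y$ with $\sum_l\xi_l(\zeta)y_{\iota l}=s_\iota$ for every $\iota$. Then (8) gives

$$Z:=\sum_{\iota,l}\xi_l(\zeta)Y_{\iota l}(a^y)=V(\zeta)+s\cdot\vartheta+E_{s,\zeta}(\vartheta),\qquad V(\zeta)=\sum_{\iota,l}\xi_l(\zeta)V_{\iota l},$$

with $|E_{s,\zeta}|\le C_\alpha\lambda^r$ on $\Omega$. The term $V(\zeta)$ does not depend on $s$. By Lemma 4(a), $|\operatorname{Im}Z|$ and $|\operatorname{Im}V(\zeta)|$ are at most $C_1\alpha$, where $C_1$ does not depend on $\alpha$.

For $M\ge1$, let $\mu_\zeta$ be the image of $e^{\mathrm iMV(\zeta)}\nu$ under $\omega\mapsto\vartheta$. Then $\|\mu_\zeta\|\le e^{C_1\alpha M}\|\nu\|$. Since $Z$ is a function of the single trajectory $X(a^y)$,

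$$\Big|\int e^{\mathrm iMs\cdot x}e^{\mathrm iME_{s,\zeta}(x)}d\mu_\zeta(x)\Big|=\Big|\int e^{\mathrm iMZ}d\nu\Big|\le e^{C_1\alpha M}\|\nu\|_{\rm obs}.$$

Suppose that

$$MC_\alpha\lambda^r\le c_1/2.\tag{9}$$

Then $|e^{\mathrm iME_{s,\zeta}}-1|\le c_1$ on $\Omega$, and Lemma 3 yields

$$\Big|\int g\,e^{\mathrm iMV(\zeta)}d\nu\Big|\le Ce^{C_1\alpha M}\big(\|\nu\|_{\rm obs}+e^{-c_1M}\|\nu\|\big).\tag{10}$$

*Step 3: removing the errors.* The integral in (10) is holomorphic in $\zeta$ near the closed unit disc, and $V(0)=0$. By the maximum principle, the right side of (10) bounds $|\int g\,d\nu|$.

Choose $\alpha=\epsilon c_1/(2C_1)$ and $M=2m/c_1$. This gives the stated inequality whenever $m\ge1$ and (9) holds. With $c_\epsilon=\log(1/\lambda)/(4qL)$, condition (9) holds for all $m\le e^{c_\epsilon T}$ once $T$ exceeds a constant depending on $\epsilon$. In the remaining cases $m$ is bounded, and $|\int g\,d\nu|\le\|\nu\|\sup|g|$ suffices. ∎

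### A.4. Proof of Theorem 1

For the upper bound, apply Proposition 1 to $\nu=Q-Q'$. Then $\|\nu\|_{\rm obs}=0$ and $\|\nu\|\le2$. The lower bound needs two lemmas.

**Lemma 5.** In a saturated model, there are $\tau_0>0$, a matrix $E$ and a curve $\theta_\tau\in\Theta$, $0\le\tau\le2\tau_0$, with $h_k(\theta_\tau)=(I+\tau E)h_k(\theta_0)$ for all $k$. Along this curve, $f(\tau)=\eta_j(\theta_\tau)$ is rational and is not a polynomial.

*Proof.* By Lemma 1, the map $\theta\mapsto(\Phi,b)$ is injective on $\Theta$ and has a rational inverse. Both spaces have dimension $p^2+p$, so the map is open on the interior of $\Theta$.

In particular, $\Phi_{pj}\not\equiv0$, so the permitted arrows contain a directed path from $j$ to $p$. Evaluating (3) at small positive coefficients then shows that the rational function $\eta_j$ is not identically zero. Hence there is an open ball $O\subset\Theta$ on which $\eta_j\ne0$, $\Phi_{jp}\ne0$, and $h_0,\dots,h_{p-1}$ are linearly independent.

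For $v$ near $e_j$, let $S_v$ be the identity matrix with row $j$ replaced by $v^\top$. For $\theta\in O$, let $\theta^v$ be the point with reduced form $(S_v\Phi S_v^{-1},S_vb)$. Its impulse responses are $S_vh_k$. The function $F(v)=\eta_j(\theta^v)$ is rational. It is homogeneous of degree zero, because rescaling mediator $j$ preserves the graph and (3).

Suppose $F$ is nonconstant for some $\theta\in O$. For generic $u$, the function $F(e_j+\tau u)$ tends to the finite limit $F(u)\ne F(e_j)$ as $\tau\to\infty$. It is therefore not a polynomial, and the lemma follows with $E=e_ju^\top$.

It remains to exclude that $F$ is constant for every $\theta\in O$. Put

$$H(z)=\operatorname{adj}(I-B-z\Gamma),\qquad P(z)=H(z)\delta=\det(I-z\Phi)\,G(z).$$

Their entries are polynomials of degree at most $p-1$, and $P_1,\dots,P_p$ form a basis of these polynomials. Write $H^v$ for the matrix belonging to $\theta^v$.

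For $z$ near one, replacing $\Gamma$ by $z\Gamma$ commutes with $\theta\mapsto\theta^v$. Also $\det(I-z\Phi)$ does not depend on $v$. Constancy of $F$ and (3) thus give the polynomial identity

$$(v^\top P)\,H^v_{pj}\,H_{jj}=P_j\,H_{pj}\,H^v_{jj}.$$

Since $\eta_j\ne0$, the polynomial $P_jH_{pj}$ is nonzero. For generic $v$, the polynomial $v^\top P$ is coprime to it and has degree $p-1$. It therefore divides $H^v_{jj}$. As $H^v_{jj}(0)=1$, we get $v^\top P=\{v^\top P(0)\}H^v_{jj}$.

Letting $v\to e_j$ shows that $P_j=\sum_kH_{jk}\delta_k$ is a constant multiple of $H_{jj}$. Since $\delta$ can vary in an open set, the same holds for every $H_{jk}$. Hence row $j$ of

$$(I-z\Phi)^{-1}=H(z)(I-B)/\det(I-z\Phi)$$

has a direction independent of $z$. At $z=0$ this direction is $e_j^\top$. Differentiating at zero gives $\Phi_{jp}=0$, a contradiction. ∎

We may decrease $\tau_0$ as needed. Let $\nabla^k$ denote the $k$th forward difference with step $\ell=\tau_0/k$.

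**Lemma 6.** For every $k\ge1$, some $\tau_1\in[0,\tau_0]$ satisfies $|\nabla^kf(\tau_1)|\ge e^{-Ck}$.

*Proof.* Write $f=f_1/f_2$ in lowest terms, with $f_2$ monic. Let $\tau_*$ be a root of $f_2$ with largest real part. The polynomial

$$\Pi(\tau)=\nabla^kf(\tau)\prod_{i=0}^kf_2(\tau+i\ell)$$

has degree at most $Ck$, and

$$|\Pi(\tau_*)|=|f_1(\tau_*)|\prod_{i=1}^k|f_2(\tau_*+i\ell)|\ge|f_1(\tau_*)|\,(k!\,\ell^k)^{\deg f_2}\ge e^{-Ck}.$$

Bernstein's growth inequality for polynomials gives $|\Pi(\tau_*)|\le C^{\deg\Pi}\max_{[0,\tau_0]}|\Pi|$. Since $f_2$ is bounded on $[0,2\tau_0]$, the claim follows. ∎

Draw $z\in\{0,1\}^k$ uniformly, either among vectors with even sum or among those with odd sum. Set $\tau=\tau_1+\ell\sum_iz_i$. Then

$$|\mathbb E_{\rm even}f(\tau)-\mathbb E_{\rm odd}f(\tau)|=2^{1-k}|\nabla^kf(\tau_1)|\ge e^{-C_2k}.\tag{11}$$

Now take $k=2^T$, and index the entries of $z$ by treatment sequences. Put

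$$x_t(a)=\sum_{s\le t}h_{t-s}(\theta_0)a_s,\qquad V_t=-\ell\sum_az_aEx_t(a).$$

Give the subject the type

$$\theta=\theta_\tau,\qquad X_0=V_0=0,\qquad U_t=(I-B_\tau)V_t-\Gamma_\tau V_{t-1}.\tag{12}$$

Since $|V_t|\le C\tau_0$, this type lies in $\mathcal W_T$ if $\tau_0$ is small enough, uniformly in $T$. Its potential trajectories are

$$X_t(a)=V_t+x_t(a)+\tau Ex_t(a).\tag{13}$$

The entry $z_a$ cancels from $X(a)$. The other entries are independent fair bits under both parities. The two populations therefore have the same observed law, and (11) gives $w_T\ge\exp(-C_22^T)$. ∎

### A.5. Proof of Theorem 2

(i) Take the constants of Proposition 1, and set

$$T'=\min\{T,\lceil c_\epsilon^{-1}\log\log n\rceil\},\qquad m=\min\{\tfrac12\log n,\ e^{c_\epsilon T}\}\le e^{c_\epsilon T'}.$$

Let $\mathcal C$ be the set of functions $\sum_a\psi_a(X(a))+e(\omega)$ on $\mathcal W_{T'}$ for which all terms are continuous and

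$$\sum_a\sup|\psi_a|<2C_\epsilon e^{\epsilon m},\qquad\sup|e|<2C_\epsilon e^{-m}.$$

This set is convex and open in the uniform norm. If $g\notin\mathcal C$, the Hahn–Banach and Riesz theorems give a signed measure $\nu\ne0$ with

$$\int g\,d\nu\ \ge\ \sup_{u\in\mathcal C}\int u\,d\nu\ =\ 2C_\epsilon\big(e^{\epsilon m}\|\nu\|_{\rm obs}+e^{-m}\|\nu\|\big).$$

This contradicts Proposition 1. Hence some $\psi$ satisfies

$$\mathrm{bias}(\psi)+\mathrm{sd}(\psi)\le2C_\epsilon\big(e^{-m}+2^{T'/2}n^{-1/2+\epsilon/2}\big).$$

Since $2^{T'}$ is at most a constant times a power of $\log n$, part (i) follows.

(ii) Observationally equivalent populations give $\mathcal R_{n,T}\ge w_T/2$. Next, mix two fixed types with different values of $\eta_j$, giving the first one weight $1/2$ or $1/2+1/(4\sqrt n)$. Le Cam's two-point bound gives $\mathcal R_{n,T}\ge cn^{-1/2}$, even if the types are observed.

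Together with Theorem 1, these prove the lower bound on the risk, and hence on the trial length. Part (i), applied with $\epsilon/2$, gives the upper bound on the trial length. ∎

### A.6. Proof of Theorem 3

(i) It suffices to show, for one subject, that

$$|\mathbb E\{\hat g-g(\theta)\}|\le Ce^{-cT},\qquad\mathbb E\{\hat g-g(\theta)\}^2\le C/T.\tag{14}$$

The stated bound then follows from independence across subjects. The normal limit follows from the central limit theorem for the bounded variables $\eta_j(\theta_i)$, since (14) also makes $\hat v$ consistent for their variance.

Given the type, (2) and Assumption 1 show that the $Z_l-\vartheta$ are martingale differences. They are bounded by

$$s_l=C\big\{1+|(X_{t_l}(0),\dots,X_{t_l+p}(0))|\big\},$$

which depends only on the type. By Lemma 1 and Young's convolution inequality,

$$\bar s^2:=N^{-1}\sum_{l\le2N}s_l^2\le C(1+\Lambda/T).$$

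Condition (5) gives $\mathbb P(\Lambda>T+1+x)\le e^{-x}$. So there is $C_3$ with $\mathbb P(\bar s>C_3)\le e^{-T}$ and $\mathbb E\bar s^k\le C_3^k$ for $k\le4T$.

Put $\varrho_1=\varrho/q$. By Cauchy's estimates, the tensor $g^{(k)}/k!$ has Euclidean norm at most $C\varrho_1^{-k}$ on $K$. Define

$$\mathcal E=\{\bar s\le C_3,\ |\tilde\vartheta-\vartheta|\le\varrho_1/4\}.$$

Projection onto $K$ at most doubles the distance to $\vartheta$. Azuma's inequality thus gives $\mathbb P(\mathcal E^c)\le Ce^{-c_2N}$, where $c_2$ does not depend on $\kappa$.

Let $D=\lfloor\kappa N\rfloor$, and let $P$ be the Taylor polynomial of $g$ at $\tilde\vartheta$ of degree $D$. Expression (6) is symmetric in $Z_{N+1},\dots,Z_{2N}$ and affine in each of them. It equals $P(x)$ when they all equal $x$. Such a function is determined by its diagonal, so we may recenter it at $\vartheta$:

$$\hat g=P(\vartheta)+\sum_{k=1}^D\binom Nk^{-1}\Big\langle\frac{P^{(k)}(\vartheta)}{k!},S_k\Big\rangle,\qquad S_k=\sum_{N<l_1<\dots<l_k\le2N}\ \bigotimes_{i=1}^k(Z_{l_i}-\vartheta).$$

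Condition on the type and the first $N$ windows. Grouping $S_k$ by its last index writes it as a sum of martingale differences. It therefore has conditional mean zero. By induction on $k$ and Maclaurin's inequality, the conditional mean of $|S_k|^2$ is at most

$$\sum_{N<l_1<\dots<l_k\le2N}s_{l_1}^2\cdots s_{l_k}^2\le\binom Nk\bar s^{2k}.$$

On $\mathcal E$, summing the Taylor series gives $|P(\vartheta)-g(\theta)|\le C4^{-D}$ and $|P^{(k)}(\vartheta)|/k!\le C(2/\varrho_1)^k$. The conditional bias on $\mathcal E$ is thus at most $C4^{-D}$. If $2C_3\sqrt\kappa/\varrho_1\le1/2$, the conditional standard deviation there is at most

$$C\sum_{k=1}^D\Big(\frac{2C_3}{\varrho_1}\sqrt{\frac kN}\Big)^k\le\frac C{\sqrt N}.$$

On the whole sample space, (6) and Maclaurin's inequality give

$$|\hat g|\le C\sum_{k\le D}\varrho_1^{-k}(\bar s+\operatorname{diam}K)^k.$$

Hence $\mathbb E\hat g^4\le C^{D+1}$, with $C$ independent of $\kappa$. For small $\kappa$, the Cauchy–Schwarz inequality gives $\mathbb E[\{\hat g-g(\theta)\}^21_{\mathcal E^c}]\le Ce^{-c_2N/4}$. This proves (14).

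(ii) Use the two laws of $\tau$ in (11), with $k=\lceil\epsilon\log n/(2C_2)\rceil$. Their targets differ by at least $cn^{-\epsilon/2}$. In (12), let $V_1,\dots,V_T$ now be independent $\mathcal N(0,s^2I)$ vectors, independent of $\tau$. For a small constant $s>0$, both populations satisfy (5).

Given $A=a$ and $\tau$, (13) shows that $(X_1,\dots,X_T)$ has a Gaussian density $\pi_\tau$. Its mean is affine in $\tau$, with slope of norm at most $C\sqrt T$. The $k$th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{k!}$, so

$$\|\partial_\tau^k\pi_\tau\|_{L^1}\le(CT)^{k/2}\sqrt{k!}.$$

The $L^1$ distance between the two observed laws for one subject is therefore at most

$$2^{1-k}(\tau_0/k)^k(CT)^{k/2}\sqrt{k!}\le(CT/k)^{k/2}.$$

If $T\le c_\epsilon\log n$ with $c_\epsilon$ small, this is at most $1/n$. The laws of the $n$ subjects are then within total variation distance $1/2$. Le Cam's bound gives $\mathcal R^*_{n,T}\ge cn^{-\epsilon/2}$, which exceeds $n^{-\epsilon}$ for large $n$. ∎
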